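# Uniform expressivity of template graph neural networks is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template GNNs, introduced by Luo and Virtema, specify a graph neural network architecture by a finite set $\mathcal T$ of small graphs over which messages are aggregated. From $\mathcal T$ one obtains a Weisfeiler-Leman algorithm and a modal logic $\mathrm{GML}(\mathcal T)$ that describe its expressive power. We show that no algorithm can compare architectures given in this way. Fix a connected template $H$. If $H$ is a star, every extension of message passing simulates it. For every other $H$, including the triangle, it is undecidable whether a given architecture does. Our reduction from Wang tiles also yields architectures with equal separation power but different uniform expressivity. We further prove that inclusion between the logics $\mathrm{GML}(\mathcal T)$ is undecidable, and that inclusion of uniform expressivity is neither recursively enumerable nor co-recursively enumerable. For 2-connected templates, these comparisons reduce to linear algebra.

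## 1 Introduction

Message-passing graph neural networks (GNNs) separate the same nodes as the Weisfeiler-Leman (WL) algorithm (Morris et al. 2019; Xu et al. 2019). The only connected patterns that they can count are stars (Arvind et al. 2020; Chen et al. 2020). Many architectures therefore give the network access to further substructures (Barceló et al. 2021; Bouritsas et al. 2023; Maehara and NT 2024). Each proposal raises the same questions: which patterns can it count, and how does it compare with the others?

These questions can be asked at two levels. The *separation power* of an architecture consists of the pairs of nodes that some network tells apart. Its *uniform expressivity* consists of the classifiers that a single network computes on all graphs (Barceló et al. 2020). Luo and Virtema (2026) gave a common framework for both. An architecture is a finite set $\mathcal T$ of templates, and its separation power is that of a WL algorithm derived from $\mathcal T$. Under the bounded aggregation of Cuenca Grau, Feng, and Wałęga (2026), its uniform expressivity is that of the logic $\mathrm{GML}(\mathcal T)$.

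Since architectures are now finite objects, one may hope to answer the questions mechanically. Earlier results support this hope. The patterns counted by $k$-WL have a decidable description (Neuen 2024; Lanzinger and Barceló 2024), as do those counted by several subgraph GNNs (Zhang et al. 2024). Undecidability is known for the verification of individual networks (Benedikt et al. 2024; ten Cate et al. 2026), but those reductions program the weights of a network. An architecture has no weights to program, and its templates do not mention node labels.

**Our contributions.** We consider finite sets of connected templates that contain the edge.

- We classify the connected templates $H$ for which it is decidable whether a given architecture simulates $H$. They are exactly the stars, for which the answer is always yes. For any other $H$ and any fixed $k\ge|H|$, no algorithm distinguishes architectures that simulate all connected templates on $k$ nodes from those that cannot count $H$ (Theorem 12).
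- Two architectures can have the same separation power and different uniform expressivity (Corollary 13). Such gaps are known to arise from restrictions on the aggregation and combination functions (Rosenbluth, Tönshoff, and Grohe 2023). Here these functions are arbitrary, and the gap comes from an aperiodic tile set.
- Inclusion between the logics $\mathrm{GML}(\mathcal T)$ is undecidable. For unbounded networks, neither inclusion nor non-inclusion of uniform expressivity has a sound and complete effective proof system (Corollary 16).
- If all templates other than the edge are 2-connected, as cycles and cliques are, we give exact and decidable criteria (Theorem 18).

The main idea is to build an architecture that determines all small pattern counts except for one integer at each node. If this integer differs at two nodes of the same WL colour, then one of them lies in a regular auxiliary graph. Further templates force that graph to encode a tiling.

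## 2 Preliminaries

**Graphs and templates.** Graphs are finite, simple and undirected. Directed graphs are treated in Remark 17. Nodes are labelled by real vectors, or by Boolean vectors when logic or bounded networks are concerned. A graph is *unlabelled* if all its labels are equal.

A *template* $T=(V,E^+,E^-,r)$ has disjoint sets $E^+$ of edges and $E^-$ of non-edges, and a root $r$. An *embedding* of $T$ at a node $v$ is an injective map that sends $r$ to $v$, edges to edges, and non-edges to non-adjacent pairs. We write $\#T(v)$ for their number, and $|T|$ for $|V|$. A rooted graph $C$ is viewed as a template with $E^-=\emptyset$. In $C^{\rm ind}$, all missing pairs of $C$ are non-edges.

A template is connected, or 2-connected, if $(V,E^+)$ is. A *star* is a graph $K_{1,n}$, $n\ge0$, with any root and with $E^-=\emptyset$. An *architecture* is a finite set of connected templates that contains the edge $K_2$. A *block* is $K_2$ or a 2-connected graph. Up to isomorphism, $\mathcal C_k$ is the set of connected templates with at most $k$ nodes, and $\mathcal B_k$ is the set of blocks with at most $k$ nodes.

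**Template GNNs and the WL algorithm.** A layer of a $\mathcal T$-GNN updates a node from its own feature and, for each $T\in\mathcal T$, an aggregate of one message per embedding of $T$. As in Luo and Virtema (2026), the functions involved are arbitrary.

The $\mathcal T$-WL algorithm starts with the labels as colours $\mathrm{col}^0$. Let $\#^\ell T(v;\bar a)$ count the embeddings $f$ at $v$ with $\mathrm{col}^\ell(f(i))=a_i$ for all nodes $i$ of $T$. We call these numbers the *$\ell$-coloured counts* of $T$. The colour $\mathrm{col}^{\ell+1}(v)$ records $\mathrm{col}^\ell(v)$ and the $\ell$-coloured counts of all $T\in\mathcal T$. The *$c$-bounded* algorithm caps each count at $c$, and a *bounded* GNN caps multiplicities in the same way.

**Logical classifiers.** The logic $\mathrm{GML}(\mathcal T)$ extends propositional logic with formulae $\langle T\rangle^{\ge q}(\varphi_1,\dots,\varphi_n)$ for $T\in\mathcal T$. Such a formula says that at least $q$ embeddings send each non-root node $i$ to a node satisfying $\varphi_i$. We use two facts.

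- **(F1)** A classifier is computed by a $\mathcal T$-GNN iff it is a function of $\mathrm{col}^\ell$ for some $\ell$.
- **(F2)** A classifier is computed by a bounded $\mathcal T$-GNN iff it is definable in $\mathrm{GML}(\mathcal T)$ iff it is a function of the $c$-bounded $\mathrm{col}^\ell$ for some $c$ and $\ell$.

Luo and Virtema (2026, Sections 4 and 5) prove (F2) and the forward direction of (F1). For the converse, use injective codes as aggregation and combination functions. Their requirement that messages be invariant under template automorphisms loses nothing, since the set of embeddings is closed under these automorphisms.

**Tilings.** A tile set $\tau$ is a finite set with a horizontal and a vertical matching relation. A *tiling* is a map $\mathbb Z^2\to\tau$ that respects both. It is *periodic* if it factors through some $(\mathbb Z/n)^2$. Having no tiling and having a periodic tiling are both $\Sigma^0_1$-complete properties of $\tau$. Some tile sets are *aperiodic*: they have tilings but no periodic one (Berger 1966; Gurevich and Koryakov 1972).

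## 3 Comparing Template GNNs

In this section, we define the comparison problems and collect tools for proving and refuting inclusions.

**Definition 1 (Expressivity orders).** Let $\mathcal S$ and $\mathcal T$ be finite sets of templates. We write

- $\mathcal S\le_u\mathcal T$ if every classifier computed by an $\mathcal S$-GNN is computed by a $\mathcal T$-GNN;
- $\mathcal S\le_b\mathcal T$ if the same holds for bounded GNNs, that is, if every formula of $\mathrm{GML}(\mathcal S)$ is equivalent to one of $\mathrm{GML}(\mathcal T)$;
- $\mathcal S\le_s\mathcal T$ if any two pointed graphs separated by an $\mathcal S$-GNN are separated by a $\mathcal T$-GNN.

We say that *round $L$ determines* a quantity if nodes with the same colour in round $L$ of $\mathcal T$-WL have the same value of it. The statements about determination in the next two propositions hold relative to any class of graphs.

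**Proposition 2.** *Suppose that, for all $\ell\ge\ell_0$, round $\ell+\ell_1$ determines the $\ell$-coloured counts of all templates in $\mathcal S$. Then round $\ell_0+i\ell_1$ determines the colour in round $i$ of $\mathcal S$-WL.*

*Proof.* Use induction on $i$. If one colouring refines another, then the counts for the coarser colouring are sums of counts for the finer one. ∎

If the hypothesis holds on all graphs, then $\mathcal S\le_u\mathcal T$. If it holds on each pair of graphs, with $\ell_0$ depending on the pair, then $\mathcal S\le_s\mathcal T$.

Call a graph *$k$-balanced* if, for each $C\in\mathcal B_k$, the count $\#C(v)$ has the same value $y_C$ for all nodes $v$ and all roots of $C$. Vertex-transitive graphs are $k$-balanced, and so are regular graphs of girth above $k$. The next proposition uses standard counting identities (Lovász 2012, Chapter 5).

**Proposition 3.** *Let $H\in\mathcal C_k$.*

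1. *There is a number $\ell_1$, depending only on $k$, with the following property. If round $\ell+2$ determines the $\ell$-coloured counts of all rooted blocks in $\mathcal B_k$ for all $\ell\ge\ell_0$, then round $\ell+\ell_1$ determines those of $H$ for all $\ell\geq\ell_0$.*
2. *There is a polynomial $f_H$ in the variables $y_C$, $C\in\mathcal B_{|H|}$, such that $\#H(v)=f_H(y)$ in every $|H|$-balanced graph.*

*Proof.* Give each template node $i$ a weight function $w_i$ on the nodes of the graph, and count a map $f$ with weight $\prod_i w_i(f(i))$. Weighted counts are again functions of the node to which the root is sent. We claim that the weighted count of $H$ is given by a fixed expression built from the weights using linear combinations, products, and weighted embedding counts of blocks in $\mathcal B_{|H|}$.

Inclusion–exclusion over $E^-$ reduces the claim to connected graphs $F$. We treat embeddings and homomorphisms together, by induction on $|F|$. A single node is trivial. The homomorphism count of $F$ is its embedding count plus the embedding counts of its proper loop-free quotients, where weights of merged nodes are multiplied. Thus it suffices to obtain one of the two counts of $F$.

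If $F$ is a block, its embedding count is allowed. Otherwise $F$ is the union of two smaller connected graphs $F_1$ and $F_2$ that share one node $u$, with the root in $F_1$. Its homomorphism count is that of $F_1$, with the weight of $u$ replaced by the weighted homomorphism count of $F_2$ rooted at $u$. This proves the claim.

For (1), take indicators of colours as weights. Each operation costs at most two rounds. For (2), take all weights to be $1$. In a balanced graph, every operation sends constant functions to constant functions, polynomially in $y$. ∎

**Proposition 4.** *If $H$ is connected and not a star, then $f_H$ contains a variable $y_C$ with $C\ne K_2$.*

*Proof.* Let $h=|H|$. It suffices to find two $h$-balanced graphs of equal degree with different counts of $H$.

Suppose $(V,E^+)$ has a cycle. It is an induced subgraph of the Cayley graph of $(\mathbb Z/2)^V$ with generators $e_u+e_w$, $uw\in E^+$. So $H$ embeds there, but it embeds in no graph of girth above $h$.

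If $(V,E^+)$ is a tree, compare $K_{h+1}$ with an $h$-regular graph of girth above $h$. If $E^-\neq\emptyset$, then $H$ embeds only in the latter. Otherwise $H$ has two nodes at distance three. Both graphs receive equally many locally injective homomorphisms from $H$ at a given node. In the latter graph all are injective, while in $K_{h+1}$ some identify these two nodes. ∎

Our counterexamples are glued from small graphs. A *scheme* consists of a finite set of *sites*, a finite family of connected graphs called *pieces*, and a map sending each node of each piece to a site. Its *incidence multigraph* has the sites and pieces as nodes. Each node $u$ of a piece $D$ gives an edge, also called $u$, between $D$ and the site of $u$. The following is a variant of the usual construction of locally acyclic covers (see Otto 2004).

**Proposition 5 (Gluing).** *Let $\rho\ge3$, and let $J$ be a set of incidence edges containing no cycle of length at most $2\rho$. There are a finite group $\Gamma$ and elements $g_u\in\Gamma$, with $g_u=1$ for $u\in J$, such that the following holds. For every piece $D$ and $\gamma\in\Gamma$, form a copy of $D$ by placing each node $u$ at $(\mathrm{site}(u),\gamma g_u)$. In the union of these copies,*

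1. *each copy is an induced subgraph isomorphic to its piece, and distinct copies share at most one node;*
2. *every subgraph in $\mathcal B_\rho$ lies in one copy;*
3. *any two nodes over the same site are related by an automorphism.*

*Proof.* Take free generators $g_u$ for $u\notin J$. Free groups are residually finite, so some finite quotient $\Gamma$ kills no non-trivial reduced word of length at most $2\rho$.

The incidence multigraph of the copies covers that of the scheme. A cycle of length at most $2\rho$ in it would project to a closed non-backtracking walk whose word is trivial in the free group. Either this walk stays in $J$, or it crosses an edge outside $J$ and crosses it back after a non-empty closed walk in $J$. In both cases $J$ contains a short cycle, which is impossible.

This gives (1), and shows that every cycle of length at most $\rho$ in the union lies in one copy. Any two edges of a 2-connected graph lie on a common cycle, which gives (2). Left multiplication by $\Gamma$ gives (3). ∎

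Note that a node over a site plays each role $u$ sent to that site in exactly one copy.

## 4 Tilings as Regular Graphs

Next, we encode tilings by local conditions on unlabelled graphs. Undecidability of such conditions is classical (see Winkler 1983). We need a version with prescribed degree and girth.

**Definition 6 (Rules).** The *$R$-view* of a node $x$ is the subgraph, rooted at $x$, formed by the edges with an endpoint at distance less than $R$ from $x$. It is *$j$-complete* if all nodes at distance less than $R$ have degree $j$. A *$j$-rule* consists of a radius $R$ and a set $\mathcal L$ of $j$-complete $R$-views, up to isomorphism. A node is *legal* if its $R$-view is in $\mathcal L$. It is a *violation* if some subgraph rooted at it is a $j$-complete $R$-view outside $\mathcal L$.

Violations persist in supergraphs. If the view of $x$ is $j$-complete, then $x$ is legal iff it is not a violation. A *legal $L$-ball* is a ball of radius $L$ all of whose nodes are legal.

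**Proposition 7.** *Given $j,g\ge3$ and a tile set $\tau$, one can compute a $j$-rule with the following properties.*

1. *If $\tau$ has a tiling, then for every $L$ some bipartite $j$-regular graph of girth above $g$ has a legal $L$-ball. If $\tau$ has a periodic tiling, some such graph has only legal nodes.*
2. *If for every $L$ some graph has a legal $L$-ball, then $\tau$ has a tiling. If some non-empty graph has only legal nodes, then $\tau$ has a periodic tiling.*

*Proof.* The free product of $j$ groups of order two is residually finite. Its finite quotients therefore give arbitrarily large connected bipartite $j$-regular Cayley graphs of girth above $g$. Connected vertex-transitive graphs of degree $j$ are $j$-edge-connected (Mader 1971). Take two such Cayley graphs of different sizes and delete one edge from each. We obtain 2-edge-connected graphs $\Lambda_0$ and $\Lambda_1$, called *beads*. The ends of the deleted edge are the *entry* and the *exit* of the bead.

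Fix $N>\max(g,|\Lambda_0|,|\Lambda_1|,|\tau|+2)$, and number the symbols in $\tau\cup\{\rightarrow,\uparrow\}$ starting from $1$. An *arc* from $u$ to $u'$ with symbol $i$ consists of $i$ copies of $\Lambda_1$ followed by $N-i$ copies of $\Lambda_0$. Edges join $u$ to the first entry, each exit to the next entry, and the last exit to $u'$.

Let $t$ be any map from $\mathbb Z^2$ or $(\mathbb Z/n)^2$ to $\tau$. For each position $z$, the possibly infinite graph $X(t)$ has two nodes $z^-$ and $z^+$ and the following arcs:

- $j-2$ arcs with symbol $t(z)$ from $z^-$ to $z^+$;
- an arc with symbol $\rightarrow$ from $z^+$ to $(z+(1,0))^-$;
- an arc with symbol $\uparrow$ from $z^+$ to $(z+(0,1))^-$.

The nodes $z^\pm$ and the beads of these arcs *belong to* $z$. The graph is bipartite and $j$-regular. A cycle that leaves a bead traverses a whole arc, so the girth exceeds $g$.

Moreover, an edge lies on a cycle of length at most $N$ iff it lies in a bead. Thus beads are the components formed by such edges, and their sizes reveal the direction and symbol of each arc. We use this local description to define beads and arcs in arbitrary graphs. A *cell* is a node outside all beads at which an arc with a symbol from $\tau$ starts.

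Choose $R$ so that the view of every node belonging to $z$ contains the $(N+1)$-neighbourhood of all nodes belonging to $z+\{0,1\}^2$. Let $\mathcal L$ consist of the views of nodes belonging to $(0,0)$, for all $t\colon\mathbb Z^2\to\tau$ in which $t(0,0)$ matches its right and upper neighbours. These views depend on a computable finite part of $t$, so $\mathcal L$ is computable.

For (1), wrap a large square of a tiling around a torus. A node is legal whenever its position matches its right and upper neighbours. For a periodic tiling, choose the side length to be a multiple of the period.

For (2), every legal node is within distance $R$ of a cell. The view of a legal cell $x$ shows that it has a unique tile, and unique right and upper neighbouring cells $a(x)$ and $b(x)$ within distance $R$. It also shows that their tiles match that of $x$ and that $ab(x)=ba(x)$. Large legal balls therefore give tilings of large squares, and compactness gives a tiling of the plane.

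If all nodes are legal, then $a$ and $b$ are commuting maps on a finite set. They permute the eventual image of $ab$. For $x$ in this image, the tiles of $a^pb^q(x)$, $(p,q)\in\mathbb Z^2$, form a periodic tiling. ∎

## 5 Simulating a Fixed Template

Throughout this section, $H$ is a connected template that is not a star, and $k\ge|H|$.

### 5.1 An architecture with one undetermined count

Let $j$ be the largest size of a block whose variable occurs in $f_H$. By Proposition 4, $j\ge3$. Put $m=j+1$ and $\rho=\max(k,m)$.

Consider the blocks of size $j$ whose variables occur in $f_H$. If one of them has a universal node, call it both $B_0$ and $B$. Otherwise let $B_0$ be any of them and put $B=K_j$. In either case $y_{B_0}$ occurs in $f_H$, and $y_B$ occurs only if $B=B_0$.

Let $x$ be a universal node of $B$ and let $x'$ be another node. If $j\ge4$, choose $x'$ with two neighbours in the connected graph $B-x$. Then $B^-=B-xx'$ is 2-connected for $j\ge4$, and it is a three-node path for $j=3$. Obtain $B'$ from $B^-$ by adding a node $p$ adjacent to $x$ and $x'$.

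We call $B_0$, $B$, $B'$ and $K_m$ the *hidden* blocks. The architecture $\mathcal T_0$ consists of

- all non-hidden blocks in $\mathcal B_\rho$, and $B^-$, with every root;
- $B'^{\,\rm ind}$, and also $B_0^{\rm ind}$ if $B_0\ne B$, with every root;
- the template $P$ with edges $E(B^-)\cup\{px\}$ and the single non-edge $px'$, with every root other than $p$.

Let $Q$ be $K_m$ minus an edge. Its two non-adjacent nodes are its *tips*. The block $Q$ is not hidden, since $B'$ misses at least two edges. Nor is $B^-$: it has fewer edges than $B$, and if $B_0\neq B$ it has a universal node.

We use two identities. First let $C=B'$, or let $C=B_0\ne B$. Put $\varepsilon_C=(-1)^e$, where $e$ is the number of missing edges of $C$. Inclusion–exclusion gives, for any root and any colours,

$$\#C^{\rm ind}=\#C+\varepsilon_C\,\#K_{|C|}+(\text{a linear combination of counts of non-hidden blocks}).\tag{1}$$

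Second, fix a root in $B$, colours $\bar a$ for the nodes of $B$, and a colour $b$. Let $\deg_b(u)$ count the neighbours of $u$ with colour $b$. Let $n_b$ count the nodes $i\notin\{x,x'\}$ with $a_i=b$. Summing over the embeddings $f$ of $B^-$ with colours $\bar a$, we have

$$\sum_f\deg_b(f(x))=n_b\,\#B^-(\bar a)+[b=a_{x'}]\,\#B(\bar a)+\#B'(\bar a,b)+\#P(\bar a,b).\tag{2}$$

Indeed, a neighbour of $f(x)$ is some $f(i)$ with $i\ne x,x'$, or it is $f(x')$, or it is a new node that is adjacent or non-adjacent to $f(x')$.

Let $\kappa^\ell(v)$ count the $m$-cliques through $v$ all of whose nodes have colour $\mathrm{col}^\ell(v)$.

**Proposition 8.** *Let $\mathcal T\supseteq\mathcal T_0$. If $\mathrm{col}^{\ell+2}(v)=\mathrm{col}^{\ell+2}(v')$ and $\kappa^\ell(v)=\kappa^\ell(v')$, then $v$ and $v'$ have the same $\ell$-coloured counts of all rooted blocks in $\mathcal B_\rho$.*

*Proof.* Write $\delta T$ for the difference between the $\ell$-coloured counts of $T$ at $v$ and $v'$. It vanishes for $T\in\mathcal T_0$. Round $\ell+1$ determines $\deg_b$, so round $\ell+2$ determines the left side of (2). Hence

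$$\delta B'(\bar a,b)=-[b=a_{x'}]\,\delta B(\bar a),\qquad \delta B'=-\varepsilon_{B'}\,\delta K_m .$$

The first equation holds for every root in $B$, and the second for every root in $B'$.

Take $x'$ as the root. Then $\delta K_m$ vanishes unless $p$ receives the colour of $v$. Since $K_m$ is symmetric in its non-root nodes, $\delta K_m$ vanishes unless all nodes receive that colour. In the remaining case it equals $j!\,(\kappa^\ell(v)-\kappa^\ell(v'))=0$.

Thus $\delta B'=0$ for every root. Taking $b=a_{x'}$ gives $\delta B=0$. If $B_0\ne B$, then (1) gives $\delta B_0=0$. ∎

We now show that the remaining ambiguity occurs and affects $H$. The *tip multigraph* of a graph has the same nodes, and one edge between the tips of each induced copy of $Q$.

**Proposition 9.** *There are numbers $d$ and $n_\alpha\ne n_\beta$ and an unlabelled $d$-regular graph $G_\alpha$ with the following property. For every $j$-regular graph $X$ of girth above $\rho$, there are an unlabelled $d$-regular graph $G_X$ and a map $\pi\colon G_X\to X$ such that:*

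1. *Each template in $\mathcal T_0$ has the same count at all nodes of both graphs. The count of $H$ is $n_\alpha$ throughout $G_\alpha$ and $n_\beta$ throughout $G_X$.*
2. *Every node of $G_\alpha$ lies in an $m$-clique, and $G_\alpha$ has no induced $Q$. The graph $G_X$ has no $m$-clique.*
3. *The tip multigraph of $G_X$ is a disjoint union of copies of $X$, each mapped isomorphically by $\pi$. Adjacent nodes of $G_X$ have equal or adjacent images.*

*Proof.* **Counts in glued graphs.** Call a vector $\lambda\in\mathbb Q^{\mathcal B_m}$ *integral* if $\lambda_D|o|$ is an integer for every block $D$ and every orbit $o$ of $\mathrm{Aut}(D)$ on its nodes. Suppose that a graph is glued from blocks by Proposition 5, and that every node lies in $\lambda_D|o|$ copies of $D$ in a role from $o$. This graph is $\rho$-balanced, with

$$y_C(\lambda)=\sum_D\lambda_D\,\mathrm{inj}(C,D),$$

where $\mathrm{inj}$ counts injective homomorphisms. When $\mathcal B_m$ is ordered by number of edges, the matrix $\mathrm{inj}(C,D)$ is triangular and invertible.

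**The difference vector.** Put

$$\Delta_{K_m}=j!,\qquad \Delta_{B'}=-\varepsilon_{B'}\,j!,\qquad\Delta_B=-\Delta_{B'}.$$

If $B_0\ne B$, put $\Delta_{B_0}=-\varepsilon_{B_0}\Delta_B$. All other entries of $\Delta$ are zero. Let $\xi$ solve $y(\xi)=\Delta$. The equations for $K_m$ and $Q$ give $\xi_{K_m}=1/m$ and $\xi_Q=-j/2$.

The vector $\xi$ is integral. To see this, choose a root $r$ of $C$ and divide the equation for $C$ by $|\mathrm{Aut}(C,r)|$. This gives

$$\sum_{(D,o)}\xi_D|o|\cdot \mathrm{sub}\big((C,r),(D,o)\big)=\Delta_C/|\mathrm{Aut}(C,r)|.$$

Here $\mathrm{sub}$ counts the subgraphs of $D$ that are isomorphic to $(C,r)$ when rooted at a fixed node of $o$. This is a unitriangular integer system indexed by rooted blocks. Its right side is an integer, because $|\mathrm{Aut}(C,r)|$ divides $j!$.

Write $\xi=\xi^+-\xi^-$ in positive and negative parts. For $\mu\in\mathbb N^{\mathcal B_j}$, put $\alpha=\xi^++\mu$ and $\beta=\xi^-+\mu$. The only variable of $f_H$ on which $\Delta$ is non-zero is $y_{B_0}$. Hence $f_H(y+\Delta)-f_H(y)$ is a non-zero polynomial in $(y_C)_{C\in\mathcal B_j}$. These coordinates of $y(\beta)$ are an invertible affine function of $\mu$. So we can fix $\mu$ such that $n_\alpha=f_H(y(\alpha))$ differs from $n_\beta=f_H(y(\beta))$.

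**The graphs.** Choose an even $n$ such that $n\alpha$ and $n\beta$ have integer entries. For $G_\alpha$, take $n$ sites and $n\alpha_D$ pieces of each type $D$. Spread the nodes from each orbit evenly over the sites, which integrality permits. Apply Proposition 5 with $J=\emptyset$.

For $G_X$, take the sites $V(X)\times\{1,\dots,n\}$. Over each node of $X$, place pieces $D\ne Q$ in the same manner, using $\beta$. For each edge $uu'$ of $X$ and each $i\le n$, add a piece $Q$ with its tips at $(u,i)$ and $(u',i)$.

The $n$ pieces for $uu'$ have $n(j-1)$ other nodes. Assign half of these to $u$ and half to $u'$. Then spread all nodes assigned to $u$ evenly over its $n$ sites. Each site now carries $j$ tips and $j(j-1)/2$ other nodes of pieces $Q$, as $\beta_Q=j/2$ requires. Apply Proposition 5 with $J$ the set of tips. This is allowed by the girth of $X$. Let $\pi$ be the projection to $V(X)$.

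An induced $Q$ or $K_m$ must be a whole copy of a piece, so (2) and (3) follow. For (1), the counts of non-hidden blocks agree by the choice of $\Delta$. In particular the degrees agree, and so do the counts of $B^-$. The uncoloured forms of identities (1) and (2) handle the remaining templates. ∎

**Example 10.** For the triangle, $B=K_3$, $B'=C_4$, and $Q$ is the diamond. Each node of $G_\alpha$ lies in one $K_4$ and nine further triangles. Each node of $G_X$ lies in six diamonds, three times as a tip, and on six further edges. Both graphs are 21-regular. A node lies on 12 triangles and 3 four-cycles in $G_\alpha$, and on 9 triangles and 6 four-cycles in $G_X$. The template $P$, a four-node path with non-adjacent ends, sees only the sum 15.

### 5.2 From tilings to GNNs and back

Given $\tau$, take the $j$-rule of Proposition 7 with $g=\rho$, and let $R$ be its radius. Call a node $w$ *bad* if one of the following holds, and *good* otherwise.

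- **(B1)** In the tip multigraph, $w$ has degree above $j$ or meets parallel edges.
- **(B2)** The node $w$ is a tip of an induced $Q$ and lies in an $m$-clique.
- **(B3)** The node $w$ is a violation in the tip multigraph.
- **(B4)** Some node within distance $\rho$ of $w$ has degree above $d$.

A node that is bad in an induced subgraph is bad in the whole graph. Conversely, we can compute a number $s$ such that every bad node is bad in a connected induced subgraph with at most $s$ nodes. Define

$$\mathcal T_\tau=\mathcal T_0\cup\{F^{\rm ind}: F\text{ is a connected rooted graph with a bad root and }|F|\le s+m\}.$$

The new templates embed only at bad nodes, and one of them embeds at each bad node. So round 1 of $\mathcal T_\tau$-WL determines whether a node is bad.

**Proposition 11.** *Suppose that $\mathrm{col}^{\ell+1}(v)=\mathrm{col}^{\ell+1}(v')$ under $\mathcal T_\tau$-WL, that $\ell\ge R$, and that $\kappa^\ell(v)>\kappa^\ell(v')$. Then $v'$ is the centre of a legal $(\ell-R)$-ball in the simple graph underlying its tip multigraph.*

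*Proof.* Suppose $v$ is bad. Choose a new template $F^{\rm ind}$ with at most $s$ nodes that embeds at $v$. Consider pairs consisting of an embedding of $F^{\rm ind}$ and an embedding of $K_m$ into the colour class of $v$. Classify them by their overlap and by the graph induced on their union. That graph is again a new template. Hence $\#F^{\rm ind}(v)\cdot j!\,\kappa^\ell(v)$ is a sum of $\ell$-coloured counts of templates in $\mathcal T_\tau$. The same sum applies at $v'$, and division gives $\kappa^\ell(v)=\kappa^\ell(v')$, a contradiction. So both nodes are good.

Let $\theta^i(w)$ count the induced copies of $Q$ with tip $w$ all of whose nodes have colour $\mathrm{col}^i(w)$. The template $Q$, rooted at a tip, belongs to $\mathcal T_0$. Its number of embeddings at $w$ into this colour class is

$$(j-1)!\,\big(\theta^i(w)+j\kappa^i(w)\big).$$

So round $i+1$ determines $\theta^i+j\kappa^i$. In particular, $\theta^\ell(v')\ge j$.

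Call $w$ *$i$-full* if it is good and $\theta^i(w)\ge j$. Let $w$ be $i$-full with $i\ge1$, and let $w'$ be a neighbour of $w$ in the tip multigraph. By (B1), all induced copies of $Q$ with tip $w$ lie in the colour class of $w$. Thus $\mathrm{col}^i(w')=\mathrm{col}^i(w)$, and $w'$ is good. By (B2), neither node lies in an $m$-clique. Therefore

$$\theta^{i-1}(w')=\theta^{i-1}(w)\ge\theta^i(w)\ge j,$$

and $w'$ is $(i-1)$-full.

Since $v'$ is $\ell$-full, every node within distance $\ell$ of it in the tip multigraph is good and has exactly $j$ neighbours there. By (B3), those within distance $\ell-R$ are legal. ∎

**Theorem 12.** *Let $H$ be a connected template that is not a star, and let $k\ge|H|$. There are a number $n_0$ and a computable map from tile sets $\tau$ to architectures $\mathcal T_\tau$ such that:*

1. *If $\tau$ has no tiling, then $\mathcal T_\tau\cup\mathcal C_k\le_u\mathcal T_\tau$.*
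2. *If $\tau$ has a tiling, then no $\mathcal T_\tau$-GNN computes the classifier $\#H(v)\ge n_0$.*
3. *If $\tau$ has no periodic tiling, then $\mathcal T_\tau\cup\mathcal C_k\le_s\mathcal T_\tau$.*
4. *If $\tau$ has a periodic tiling, then this classifier separates two unlabelled pointed graphs that no $\mathcal T_\tau$-GNN separates.*

*Proof.* For (1), Proposition 7 gives an $L$ such that no graph has a legal $L$-ball. Put $\ell_0=L+R$. By Proposition 11, round $\ell+1$ determines $\kappa^\ell$ for all $\ell\ge\ell_0$. Now apply Propositions 8, 3 and 2, in this order.

For (3), fix graphs $G$ and $G'$ and put $\ell_0=|G|+|G'|+R$. For $\ell\ge\ell_0$, the ball in Proposition 11 would be a whole component, and would yield a periodic tiling. So round $\ell+1$ determines $\kappa^\ell$ on these two graphs. We conclude as before.

For (2) and (4), put $n_0=\max(n_\alpha,n_\beta)$. All nodes of $G_\alpha$ are good, so they share a colour $a^\ell$ in each round $\ell$. A node $w$ of $G_X$ is good iff $\pi(w)$ is legal. We claim that $\mathrm{col}^\ell(w)=a^\ell$ whenever the $\rho\ell$-ball around $\pi(w)$ is legal.

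The claim is clear for $\ell=0$. In the step to $\ell+1$, the node $w$ is good, so only templates from $\mathcal T_0$ embed at it. Their images project to within distance $\rho$ of $\pi(w)$, so all nodes in them have colour $a^\ell$. Their counts agree with those in $G_\alpha$ by Proposition 9. This proves the claim.

If $\tau$ has a tiling, Proposition 7 now gives, for every $\ell$, two nodes with the same colour in round $\ell$ and with $H$-counts $n_\alpha$ and $n_\beta$. If $\tau$ has a periodic tiling, one pair works for all $\ell$. Both statements follow from (F1). ∎

**Corollary 13.** *Let $H$ be a connected template. If $H$ is a star, then $\{H\}\le_u\mathcal T$ for every architecture $\mathcal T$. Otherwise:*

1. *Given an architecture $\mathcal T$, deciding $\{H\}\le_u\mathcal T$ is $\Sigma^0_1$-hard, and deciding $\{H\}\le_s\mathcal T$ is $\Pi^0_1$-complete.*
2. *There is an architecture whose uniform expressivity increases when $H$ is added, while its separation power stays the same.*

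*Proof.* Two rounds of edge aggregation determine the coloured counts of a star. Hardness follows from Theorem 12. Failure of $\le_s$ is recursively enumerable: we can enumerate pairs of graphs with integer labels and run both WL algorithms until their partitions stabilise. For (2), take $\mathcal T_\tau$ with $\tau$ aperiodic. ∎

## 6 Graded Template Modal Logic

We turn to bounded networks, or equivalently to the logics $\mathrm{GML}(\mathcal T)$.

### 6.1 Definability and inclusion

**Corollary 14.** *It is undecidable whether "$v$ lies in a 4-clique" is definable in $\mathrm{GML}(\mathcal T)$ for a given architecture $\mathcal T$.*

*Proof.* Take $H=K_3$, so that $m=4$. If $\tau$ has a tiling, the pairs used for Theorem 12(2) show that no $\mathcal T_\tau$-GNN computes the property.

Suppose $\tau$ has no tiling, and run the $c$-bounded algorithm with $c>d^\rho$. A bad node lies in a 4-clique iff some new template whose root lies in a 4-clique embeds at it. At good nodes, (B4) ensures that all counts and degrees used in Propositions 8 and 11 are below $c$. Their proofs therefore apply to good nodes unchanged. So round $\ell_0+2$ determines the property, and (F2) applies. ∎

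Inclusion between logics needs a different reduction. The proof of Proposition 11 divides by a count that may be arbitrarily large, which a bounded network cannot do. We therefore use templates that are covered by embeddings of the template to be simulated. A bound on the number of these embeddings then bounds every count that we need.

Let $S$ be the tree made of three paths of lengths 20, 21 and 22 with a common end. Choose five disjoint three-node subpaths that avoid its centre and its leaves, and let $e_1,\dots,e_5$ be the pairs of their ends. Obtain $\Phi$ by adding a universal root to $S$. For $I\subseteq\{1,\dots,5\}$, obtain $\Phi_I$ by adding the edges $e_i$, $i\in I$.

The identity is the only injective homomorphism from $\Phi$ to $\Phi_I$. Indeed, the root is the only universal node. On the remaining nodes, a spanning tree that uses some $e_i$ has a fourth leaf. Finally, $S$ has no non-trivial automorphism.

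Fix two leaves $k_1,k_2$ of $S$. Obtain the 2-connected template $H^*$ from $\Phi$ by adding a path $k_1x_1x_2k_2$ with two new nodes, and put $A_i=H^*+e_i$. The *type* of an embedding of $H^*$ is the set of indices $i$ for which $e_i$ is sent to an edge. We name six types:

$$U=\{1,2,3\},\quad W=\{4\},\quad M=\{5\},\quad Y_1=\{1,4,5\},\quad Y_2=\{2,5\},\quad Y_3=\{3,5\}.$$

If only these types occur, then

$$\#A_i=\#U+\#Y_i\ \ (i\le3),\qquad \#A_4=\#W+\#Y_1,\qquad \#A_5=\#M+\#Y_1+\#Y_2+\#Y_3.\tag{3}$$

Given $\tau$, take a 3-rule from Proposition 7. Consider a set of embeddings of $H^*$ at one node. Its *link multigraph* is formed by one edge between $(f(x_1),1)$ and $(f(x_2),2)$ for each member $f$ of type $M$. The set is *faulty* if one of the following holds.

- **(a)** Some member has none of the six types.
- **(b)** Some member has a type $Y_i$, and another has type $U$, $W$ or $M$.
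- **(c)** There are members $f$ of type $M$ and $f'$ of type $U$ such that changing $f'(x_1)$ to $f(x_1)$ does not give an embedding; or the same holds with $W$ and $x_2$ in place of $U$ and $x_1$.
- **(d)** The link multigraph has parallel edges, a node of degree above three, or a violation.

Faultiness passes to supersets and can be read off the graph induced on the images. Every faulty set has a faulty subset of size at most $s$, for a computable $s$. Let $\mathcal T^*_\tau$ consist of the edge, $A_1,\dots,A_5$, and all $F^{\rm ind}$ such that the nodes of $F$ are covered by a faulty set of at most $s+1$ embeddings at its root.

**Theorem 15.** *Let $\le$ be any of $\le_b$, $\le_u$ and $\le_s$. Then $\mathcal T^*_\tau\cup\{H^*\}\le\mathcal T^*_\tau$ iff $\tau$ has no periodic tiling.*

*Proof.* ($\Leftarrow$): Prescribe a set of allowed colours for each node of $H^*$, and call an embedding *selected* if it respects these sets. Let $n(v)$ count the selected embeddings at $v$. Let $b(v)$ count the $s$-tuples of them that form a faulty set.

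Consider seven numbers: the five selected counts of the $A_i$, the number $b(v)$, and the product $b(v)n(v)$. The product counts $(s+1)$-tuples whose first $s$ entries form a faulty set. Classifying tuples by their overlaps and induced graph shows that each of the seven numbers is a sum of coloured counts of templates in $\mathcal T^*_\tau$.

Suppose these numbers agree at $v$ and $v'$. We claim that $n(v)=n(v')$. If $b(v)>0$, divide. Otherwise neither selected set is faulty. By (3), the differences of the selected type counts satisfy

$$\delta U=\delta W=u,\qquad\delta Y_i=-u,\qquad\delta M=3u$$

for some integer $u$. It remains to exclude $u\ne0$, and by symmetry we may assume $u>0$.

Then $v'$ has a selected embedding of type $Y_1$. By (b), it has none of type $U$, $W$ or $M$. So $v$ has exactly $u$, $u$ and $3u$ of these types.

Fix a selected embedding of type $U$ at $v$. By (c), each node on the first side of the link multigraph gives a different selected embedding of type $U$. Hence that side has at most $u$ nodes, and the same holds for the other side. There are $3u$ edges, so by (d) the link multigraph is simple and cubic, and all its nodes are legal. Proposition 7 gives a periodic tiling, a contradiction.

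Thus round $\ell+1$ determines the $\ell$-coloured counts of $H^*$, and Proposition 2 gives $\le_u$ and $\le_s$.

For $\le_b$, select embeddings by propositions $\bar p$ and fix $q\ge 1$. If $n(v)<q$, then all seven numbers are below $c=q^{s+1}$, and so are their summands. Any node with the same $c$-bounded colour in round 1 therefore has the same value of $n$. By (F2), $\langle H^*\rangle^{\ge q}(\bar p)$ is definable in $\mathrm{GML}(\mathcal T^*_\tau)$. Substitution now eliminates $H^*$ from every formula.

($\Rightarrow$): Suppose $\tau$ has a periodic tiling. Take a cubic bipartite graph $X$ with only legal nodes, and let its sides $L_1,L_2$ have size $u$. We build two rooted graphs.

The graph $D^+$ consists of $X$, two new nodes $z_1,z_2$, and copies of $\Phi_U,\Phi_W,\Phi_M$ that share only their root. Superscripts indicate the copy. Join

- each node of $L_1$ to $k_1^U$, $k_1^M$ and $z_2$;
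- each node of $L_2$ to $k_2^W$, $k_2^M$ and $z_1$;
- $z_2$ to $k_2^U$, and $z_1$ to $k_1^W$.

The graph $D^-$ consists of copies of $\Phi_{Y_1},\Phi_{Y_2},\Phi_{Y_3}$ that share only their root. In each copy, add $u$ internally disjoint paths of length three from $k_1$ to $k_2$.

In both graphs, all triangles lie within the copies of the $\Phi_I$. Every edge of the 2-connected graph $\Phi$ lies in a triangle, so $\Phi$ embeds only as the identity onto such a copy. Hence the root of $D^+$ has $u,u,3u$ embeddings of types $U,W,M$, and the root of $D^-$ has $u$ of each type $Y_i$. There are no other embeddings, and neither set is faulty. The roots have equal degrees and, by (3), equal counts of each $A_i$.

Apply Proposition 5 with $\rho=|H^*|$, $J=\emptyset$ and three sites $+,-,*$. Send the root of $D^\pm$ to $\pm$, and all other nodes to $*$. All nodes over $*$ share a colour in every round. At a node over $+$ or $-$, only the edge and the $A_i$ among the templates of $\mathcal T^*_\tau$ embed, and their non-root nodes lie over $*$. By induction, nodes over $+$ and $-$ share a colour in every round. Their counts of $H^*$ are $5u$ and $3u$, so $\langle H^*\rangle^{\ge5u}(\top,\dots,\top)$ refutes all three inclusions. ∎

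**Corollary 16.** *On pairs of architectures, $\le_b$ is not recursively enumerable. The relation $\le_u$ is neither recursively enumerable nor co-recursively enumerable.*

*Proof.* Both relations are $\Pi^0_1$-hard by Theorem 15, and $\le_u$ is $\Sigma^0_1$-hard by Theorem 12. ∎

**Remark 17 (Directed graphs).** Luo and Virtema allow directed graphs with loops. Theorems 12 and 15 carry over when our templates are read symmetrically. For Theorem 15, define types by two-way edges and let $F$ range over directed graphs. The proof is unchanged.

For Theorem 12, a *witness* for a node is a loop at it or a one-way edge incident with it. Add all weakly connected induced templates on at most $k+1$ nodes that contain a witness. They do not embed in undirected graphs, so the counterexamples persist. Round 1 now determines the number of witnesses of each node. The nodes without witnesses induce an undirected graph, on which the earlier simulation can be run. To count embeddings that send a given template node to a colour with witnesses, count them together with a witness and divide by the number of witnesses.

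### 6.2 Two-connected templates

Both reductions use templates with cut nodes. This is unavoidable. For a template $A$ with node set $V$, define a function $\chi_A$ on the graphs with node set $V$: its value is $1$ if the identity is an embedding of $A$, and $0$ otherwise.

**Theorem 18.** *Let $\mathcal T$ consist of the edge and finitely many 2-connected templates. Let $H$ be 2-connected, with node set $V=\{0,\dots,h-1\}$ and root $0$. Let $\mathcal A$ be the set of templates on $V$ with root $0$ that are isomorphic to members of $\mathcal T$. Then:*

1. *$\mathcal T\cup\{H\}\le_u\mathcal T$ iff $\mathcal T\cup\{H\}\le_s\mathcal T$ iff $\chi_H\in\mathrm{span}_{\mathbb Q}\{\chi_A:A\in\mathcal A\}$.*
2. *$\mathcal T\cup\{H\}\le_b\mathcal T$ iff $\chi_H\in\mathrm{span}_{\mathbb Q}\{\chi_A:A\in\mathcal A,\ \chi_A\le\chi_H\}$.*

*All three orders are decidable between architectures of this form.*

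*Proof.* A linear relation between the functions $\chi$ gives the same relation between coloured counts. This proves sufficiency in (1). In (2), if fewer than $q$ embeddings of $H$ are selected, the same holds for every $A$ in the relation. Counting up to $q$ thus suffices, and (F2) applies.

For necessity in (1), take an integer vector $\xi$ that is orthogonal to all $\chi_A$ but not to $\chi_H$. We may assume that it is supported on blocks. Extend it, by downward induction on size, to all blocks $C$ with $0\in V(C)\subsetneq V$:

$$\xi_C=-\sum\{\xi_D: V(D)\supsetneq V(C),\ D[V(C)]=C\}.$$

Take sites $0^+,0^-,1,\dots,h-1$, and $|\xi_D|$ pieces of each type $D$. Send node $i\ne0$ to site $i$. Send node $0$ to $0^+$ or $0^-$ according to the sign of $\xi_D$. Glue with $\rho$ larger than all templates. Label nodes over site $i$ by $i$, using the label $0$ for both $0^\pm$.

Compare the numbers of induced copies of a labelled block $C$ at nodes over $0^+$ and $0^-$. They differ by $\xi_C$ if $V(C)=V$, and they agree otherwise. Blocks of size at most $\rho$ with repeated labels do not occur. Hence all $0$-coloured counts for $\mathcal T$ agree. By Proposition 5(3), the partition by labels is stable under $\mathcal T$-WL. Yet the numbers of label-preserving embeddings of $H$ differ.

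For necessity in (2), choose $\xi$ supported on the graphs $D$ with $\chi_H(D)=1$, orthogonal to all $\chi_A\le\chi_H$ but not to $\chi_H$. Instead of extending $\xi$, add at both sites $0^\pm$ exactly $c$ pieces of every other block $C$ with $0\in V(C)\subseteq V$. Each $0$-coloured count for $\mathcal T$ is now equal at the two sites or at least $c$ at both. So $c$-bounded WL never separates them. The two numbers of label-preserving embeddings of $H$ are different and independent of $c$, which gives a formula not definable in $\mathrm{GML}(\mathcal T)$.

Finally, the simulations compose, and each counterexample is separated using $H$ alone. Two architectures can therefore be compared one template at a time. ∎

## 7 Conclusions and Future Work

A finite set of templates specifies the expressivity of an architecture exactly, but that expressivity cannot in general be compared effectively with another. The obstruction appears for every connected pattern that ordinary message passing cannot count. It persists for bounded networks, and it disappears when the additional templates are 2-connected.

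The results also limit the usual method of comparing GNNs by a pair of indistinguishable graphs. For the architectures obtained from aperiodic tile sets, adding the triangle increases uniform expressivity, although no pair of graphs shows any gain.

**Open questions and future work.**

- What are the exact positions of $\le_u$ and $\le_b$ in the arithmetical hierarchy? We have proved only lower bounds for them.
- The template $P$ has both a non-edge and unspecified pairs. Does Corollary 13 hold when all templates are induced, or when none has a non-edge?
- Which disconnected templates have a decidable simulation problem?
- Our architectures are large. What is the smallest architecture for which adding a template changes uniform expressivity but not separation power?
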